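\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Eb{\overline{\mathbb{E}}}
\def\cL{\mathcal{L}}
\def\cF{\mathcal{F}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{A Phase Transition in a Distributed Ledger Model\\ with Fast and Slow Proofs of Work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the distributed ledger model of Feng and King, vertices arrive at rate $\lambda$ in batches spaced $\epsilon$ apart. Each selects two tips uniformly and is attached after a proof of work whose random duration takes finitely many values. We ask whether the short or the long durations determine the stationary number of tips when they have different orders of magnitude. If the distribution function of the duration jumps across $1/2$ at $h$, with a margin on both sides, we show that the mean number of tips is comparable to $\lambda(h+\epsilon)$, with constants depending only on the margin. We then analyze the threshold. For two equally likely durations with $(h_1+\epsilon)/h_2\to0$, the number of tips has order $\lambda h_2/\log(h_2/(h_1+\epsilon))$, and it obeys a law of large numbers if and only if $\kappa=\lambda(2h_1+\epsilon)\to\infty$. If $\kappa$ stays fixed, the rescaled number of tips converges to a Beta$(\kappa+1,1)$ variable, and the rescaled stationary process converges to a Bessel process of dimension $\kappa+1$ reflected at $1$.
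\end{abstract}

\section{Introduction}
A distributed ledger of the IOTA type \cite{Popov} keeps its records on a growing directed acyclic graph (DAG). A new vertex chooses two parents among the \emph{tips}, the vertices to which nothing is attached yet. It joins the DAG once its user has completed a proof of work (POW). The number of tips is the backlog of records that await their first approval.

When POW durations are random, a vertex with a short POW can overtake one with a long POW that has chosen the same parent. If both parents of the slower vertex are taken in this way, it adds a tip and removes none. Different devices can have very different speeds, which raises the following question. \emph{When some POWs are much shorter than others, which of them determine the number of tips, and does this number still have a deterministic limit at high arrival rate?}

For a fixed duration $h$ and arrival rate $\lambda$, Popov \cite{Popov} predicted about $2\lambda h$ tips. King \cite{King} proved the corresponding fluid limit and its exponential convergence to equilibrium. Feng and King \cite{FK} proved a fluid limit on finite time intervals for large batches and finitely many fixed durations, assuming among other things that the limiting number of tips per unit arrival rate is bounded below. Equations for the equilibrium under random delays had been derived by Cullen, Ferraro, King and Shorten \cite{CFKS} and by Penzkofer, Saa and Dziuba\l towska \cite{PSD}, both of whom assume that the number of tips is nearly deterministic. At a fixed arrival rate, stability and one-endedness are known for several related models \cite{DG,FKD,MARR}.

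Two papers come closest to our question. The authors of \cite{PSD} observe a crossover between two delay classes in simulations and experiments, and estimate its position from linear approximations of the equilibrium equation. Camargo, Penzkofer, M\"uller and Sanders \cite{CPMS} study an attacker whose vertices approve no tips. With $k$ parents they find that stability requires an honest fraction greater than $1/k$, and they give a deterministic equation for the number of tips when old tips expire. A very slow vertex resembles one issued by this attacker. Thus the threshold $1/2$ below is suggested by \cite{CPMS}, and the logarithmic scale can be guessed from the equilibrium equations in \cite{CPMS,CFKS,FK,PSD}.

In this paper we answer the question in the model of \cite{FK}. Away from ties, the number of tips is set by the median duration, uniformly in all other parameters. When half of the POWs are fast and half are slow, neither class sets the scale alone. If moreover only boundedly many vertices arrive in a batch and during a fast POW, the rescaled number of tips stays random and performs a reflected diffusion. To our knowledge, the uniform bounds have not been proved before, and the random limit has not been predicted.

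Section \ref{s:model} describes the model and Section \ref{s:main} states the results. Section \ref{s:idea} explains the mechanism. The theorems are proved in Section \ref{s:proof} from lemmas whose proofs occupy Section \ref{s:lemmas}.

\section{Model set up}\label{s:model}
\subsection{Notations}
As in \cite{FK}, $N$ vertices arrive at each time $m\epsilon$, which we call \emph{step} $m$, and $\lambda=N/\epsilon$. The possible POW durations are $h_i=n_i\epsilon$, with integers $0\le n_1<\dots<n_M$, and they have probabilities $p_i>0$. The set of tips at step $m$ is $\cL_m$. We write $L_m=|\cL_m|$ and $L(t)=L_{\lfloor t/\epsilon\rfloor}$.

\subsection{Preliminaries}
Each vertex arriving at step $m$ independently has \emph{Type} $i$ with probability $p_i$. It makes two independent uniform selections from $\cL_m$, whose targets are its parents, and it \emph{finishes} at step $m+n_i$. The set $\cL_{m+1}$ is obtained from $\cL_m$ by deleting the parents of the vertices that finish at step $m$ and adding those vertices. The elements of $\cL_m\setminus\cL_{m+1}$ are said to \emph{leave} at step $m$. A tip is \emph{free} if it has never been selected, and \emph{pending} otherwise.

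We number the vertices so that vertex $j$ arrives at step $m(j)=\lfloor j/N\rfloor$. Their choices are revealed one at a time, those of vertex $j$ in \emph{slot} $j$. Let $\cF_j$ be the history before slot $j$, and put $\ell_j=L_{m(j)}$.

The state at step $m$ consists of $\cL_m$ and the unfinished vertices from earlier steps, with their Types and those of their parents that are still tips. We subtract $Nm$ from all labels. The states then form a Markov chain on a countable space.

\begin{prop}\label{p:stat}
This chain has a unique stationary distribution and converges to it from every initial state. It has a positive recurrent state with $N(n_1+1)$ tips.
\end{prop}

From now on the process is stationary and indexed by $m\in\mathbb Z$. Thus $L_0$ has the long-run distribution of the number of tips. For variables $Y_j$ indexed by slots we write
\[
\Eb\,Y=\frac1N\sum_{j=0}^{N-1}\E\, Y_j .
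\]

\subsection{Update rules of the model}
Fix $I\le M$. Call Types $1,\dots,I$ \emph{fast} and the others \emph{slow}, and set
\[
p=p_1+\dots+p_I,\qquad \delta=1-2p,\qquad D=N(n_I+1)=\lambda(h_I+\epsilon).
\]
Let $\chi_j$ be the indicator that vertex $j$ is fast. The variables $\xi_j=1-2\chi_j$ are independent signs with mean $\delta$.

\emph{Wasted selections.} The first fast selection of a vertex \emph{marks} it. Every later fast selection of that vertex is \emph{wasted}. Let $V_j$ be the number of wasted selections in slot $j$, so that $2\chi_j-V_j$ vertices are marked in that slot. Let $P_j$ be the number of elements of $\cL_{m(j)}$ marked before slot $j$. A selection is wasted if its target is one of these, or if it is a second selection that repeats a previously unmarked first target. Hence
\begin{equation}\label{e:v}
v_j:=\E[V_j\mid\cF_j]=\frac{p}{\ell_j}\Big(2P_j+1-\frac{P_j}{\ell_j}\Big).
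\end{equation}
Let $Q_j$ be twice the number of fast vertices $j'<j$ that finish at step $m(j)$ or later. Every marked tip is a parent of such a vertex, so
\begin{equation}\label{e:PQ}
P_j\le Q_j\le 2(D-1),\qquad v_j\le 4D/\ell_j .
\end{equation}

\emph{Hits.} A selection by a slow vertex $j'$ of Type $i$ is a \emph{hit} if its target belongs to $\cL_{m(j')+n_i}$. We \emph{record} this hit in slot $j'+N(n_i+1)$, which lies in the step after $j'$ finishes. Let $H_j$ be the number of hits recorded in slot $j$. A vertex that leaves without ever being marked is the target of at least one hit. For each such vertex we keep the earliest of these selections, and $R_j$ is the number of kept hits recorded in slot $j$. Both variables are $\cF_j$-measurable, and $0\le R_j\le H_j\le2M$.

Let $G_m=L_m-P_{Nm}$ be the number of unmarked tips, and let $\Gamma_m$ be the number of vertices that finish at step $m$. Then
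\begin{equation}\label{e:G}
G_{m+1}-G_m=\Gamma_m-\sum_{m(j)=m}(2\chi_j-V_j)-\sum_{m(j)=m+1}R_j .
\end{equation}
Let $A_m$ count the vertices that arrive before step $m$ and finish at step $m$ or later, so that $A_{m+1}-A_m=N-\Gamma_m$. By \eqref{e:G}, the following two rules are consistent and define a process $(X_j)$:
\begin{equation}\label{e:X}
X_{Nm}=G_m+A_m-\E A_m+\sum_{m(j)=m}R_j,\qquad
X_{j+1}-X_j=\xi_j+V_j-R_j .
\end{equation}
The variable $X_j$ is $\cF_j$-measurable, and $|X_{j+1}-X_j|\le 2M+1$.

\section{Main Results}\label{s:main}
The first result holds for all values of $N,\epsilon,M$ and of the durations.

\begin{thm}\label{t:median}
For every $\eta\in(0,1/2]$ there are $c,C>0$, depending only on $\eta$, such that the following hold for each $I\le M$, with $D=\lambda(h_I+\epsilon)$.
\begin{enumerate}
\item[(a)] If $p_1+\dots+p_I\ge\frac12+\eta$, then $\P(L_0>x)\le Ce^{-cx}$ for all $x\ge CD$.
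\item[(b)] If $p_1+\dots+p_{I-1}\le\frac12-\eta$, then $\P(L_0<\eta D)\le 2e^{-cD}$.
\end{enumerate}
If both assumptions hold, then $cD\le\E L_0\le CD$.
\end{thm}

In particular the mean duration can tend to infinity while $\E L_0$ stays bounded. For example, take $M=2$, $N=1$, $h_1=\epsilon=1/\lambda$ and $h_2$ fixed. As $\lambda\to\infty$, the number of tips has order $1$ for fixed $p_1>1/2$ and order $\lambda$ for fixed $p_1<1/2$.

To study the threshold, consider a sequence of models with fixed $I<M$. All limits are taken along this sequence, whose index we omit. Define $r$, $b$ and $\kappa$ by
\begin{equation}\label{e:param}
\frac1r=\frac{h_I+\epsilon}{h_{I+1}}+\max(\delta,0),\qquad
b=\frac{\lambda h_{I+1}}{\log r},\qquad
\kappa=\lambda\Big(\epsilon+\frac2p\sum_{i\le I}p_ih_i\Big).
\end{equation}
We assume:
\begin{enumerate}
\item[(H1)] all $p_i$ are bounded away from zero, and $h_M/h_{I+1}$ is bounded;
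\item[(H2)] $r\to\infty$;
\item[(H3)] $\kappa\to\kappa_*\in[1,\infty]$ and $\delta b/\kappa\to\theta\in(-\infty,\infty]$.
\end{enumerate}
These assumptions force $p\to1/2$. They impose no rate at which the fast and slow durations separate, and the batch size may be bounded or unbounded.

\begin{thm}\label{t:law}
Under (H1)--(H3), $L_0/b$ converges in distribution, with all moments, to the following law $\pi$.
\begin{enumerate}
\item[(a)] If $\kappa_*$ and $\theta$ are finite, $\pi$ has density proportional to $\big(xe^{2\theta x}\big)^{\kappa_*}$ on $[0,1]$.
\item[(b)] Otherwise $\pi$ is the point mass at $1$ if $\theta\ge-1/2$, and at $1/(2|\theta|)$ if $\theta<-1/2$.
\end{enumerate}
\end{thm}

In case (a), a diffusion takes the place of the fluid limit.

\begin{thm}\label{t:diff}
Assume (H1)--(H3) with $\kappa_*$ and $\theta$ finite. Then the process
\[
b^{-1}L\big(b^2t/(\kappa\lambda)\big),\qquad t\ge0,
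\]
converges in distribution, for locally uniform convergence, to the continuous $[0,1]$-valued process $Z$ determined by
\begin{equation}\label{e:sde}
Z(t)=Z(0)+\int_0^t\Big(\theta+\frac1{2Z(s)}\Big)ds+\frac{B(t)}{\sqrt{\kappa_*}}-K(t).
\end{equation}
Here $Z(0)$ has law $\pi$, and $B$ is an independent standard Brownian motion. The process $K$ is continuous and nondecreasing, starts at $0$, and increases only when $Z=1$.
\end{thm}

The simplest case follows by applying these theorems along subsequences, with $\theta=0$.

\begin{cor}\label{c:two}
Let $M=2$, $p_1=p_2=1/2$ and $(h_1+\epsilon)/h_2\to0$. Put
\[
b=\frac{\lambda h_2}{\log\big(h_2/(h_1+\epsilon)\big)},\qquad \kappa=\lambda(2h_1+\epsilon).
\]
Then $\E L_0\sim b(\kappa+1)/(\kappa+2)$, and $L_0/\E L_0\to1$ in probability if and only if $\kappa\to\infty$. If $\kappa$ is fixed, then
\[
\P(L_0\le xb)\to x^{\kappa+1},\qquad 0\le x\le1,
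\]
and $L(b^2t/\lambda)/b$ converges to the stationary Bessel process of dimension $\kappa+1$ reflected at $1$.
\end{cor}

In the example after Theorem \ref{t:median} we have $\kappa=3$. At $p_1=1/2$ the number of tips therefore has order $\lambda/\log\lambda$ and limiting density $4x^3$. It takes a time of order $\lambda/\log^2\lambda$ to change by a constant factor.

\subsection{Discussion}
For two equally likely durations, the equilibrium $l$ of the fluid limit in \cite[Proposition 3.2]{FK} solves
\[
l\,e^{-(h_2-h_1)/l}=2h_1 .
\]
In the setting of Corollary \ref{c:two} with $h_1\ge\epsilon$, this gives $\lambda l\sim b$. So for bounded $\kappa$, the fluid equilibrium is the upper endpoint of the limiting distribution. It gives the mean to leading order exactly when $\kappa\to\infty$. This does not conflict with the theorem of \cite{FK}, in which the durations are fixed and $N\to\infty$.

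Theorem \ref{t:law} also shows how abrupt the transition is. Let $M=2$, and let $\delta=1-2p_1$ decrease to zero with $\delta^2\ge(h_1+\epsilon)/h_2$. Then $\theta=\infty$ and $L_0\sim\lambda h_2/\log(1/\delta)$ in probability. A very small majority of slow POWs thus creates a backlog within a logarithmic factor of $\lambda h_2$.

We do not determine the limit law when $\delta b/\kappa\to-\infty$, or when the slow durations themselves have different orders of magnitude. We also give no rates of convergence. Continuous distributions of the duration and more than two parents are left for future work.

\section{Idea of Proof}\label{s:idea}
This section is informal, and takes $p=1/2$. The process $X_j$ is close to the number of tips. By \eqref{e:X} it is a simple random walk with two corrections.

The first correction comes from wasted selections. The average of $2P_j+1$ is about $\kappa$. When there are $xb$ tips, \eqref{e:v} therefore gives an upward drift of about $\kappa/(2xb)$ per slot. Drifts inversely proportional to the position lead to Bessel processes, as Lamperti \cite{Lamperti} showed for Markov chains.

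The second correction comes from hits. For a hit, a tip must escape the fast vertices during about $\lambda h_{I+1}=b\log r$ slots. With $xb$ tips this has probability about $r^{-1/x}$, whereas $\kappa/b=r^{-1+o(1)}$. Hits are thus negligible for $x<1$ and dominant for $x>1$. They act as a reflecting barrier at $b$.

The main difficulty is that hits depend on the number of tips during a whole slow POW. We must exclude both excursions above the barrier and sudden falls, with error probabilities much smaller than $1/r$. After that we identify $\pi$ from the stationary balance equation for test functions, in the spirit of the basic adjoint relationship used for queueing networks \cite{BDM}.

\section{Proof of the theorems}\label{s:proof}
We will repeatedly use the following standard Chernoff bound. The sum of the conditional means in it may be random.

\begin{lem}\label{l:ch}
Let $Y_1,\dots,Y_s$ be adapted to a filtration, with $0\le Y_j\le\zeta$, and let $y_j$ be the conditional mean of $Y_j$ given the past. For $0<\alpha\le1$ and $t>0$, each of the events
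\[
\sum Y_j\ge(1+\alpha)\sum y_j+t,\qquad \sum Y_j\le(1-\alpha)\sum y_j-t
\]
has probability at most $\exp(-\alpha t/(2\zeta))$.
\end{lem}

\subsection{Proof of Theorem \ref{t:median}}
(a) Put $V_j'=V_j1\{\ell_j\ge8D/\eta\}$. By \eqref{e:PQ}, its conditional mean is at most $\eta/2$. For $u\ge1$ set
\[
\Sigma_u=\sum_{m=-u}^{-1}\Gamma_m-\sum_{j=-Nu}^{-1}2\chi_j+\sum_{j=-Nu}^{-1}V_j' .
\]
By Proposition \ref{p:stat} there is almost surely a last step $-u<0$ with fewer than $8D/\eta$ tips. At most $2N\le2D$ selections are wasted in that step, and $L_0\le G_0+2D$. Summing \eqref{e:G} gives $L_0\le(4+8/\eta)D+\Sigma_u$. Hence for $x\ge(8+16/\eta)D$, the event $L_0>x$ implies that $\Sigma_u>x/2$ for some $u\ge1$.

Now fix $u$. The first sum in $\Sigma_u$ is a sum of independent indicators, one for each vertex, with total mean $Nu$. Apply Lemma \ref{l:ch} to each of the three sums, with $\alpha=\eta/4$ and $t=(x+\eta Nu)/6$. Outside an event of probability at most $3\exp(-\eta(x+\eta Nu)/96)$,
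\[
\Sigma_u\le Nu\Big[(1+\alpha)-(1-\alpha)(1+2\eta)+(1+\alpha)\frac\eta2\Big]+3t
\le-\frac{\eta Nu}2+3t=\frac x2 .
\]
Summing over $u$ proves (a).

(b) Let $Y$ count the vertices that finish in steps $-n_I-1,\dots,-1$. If one of them is not in $\cL_0$, it is a parent of a vertex that arrived and finished within steps $-n_I,\dots,-1$. That vertex has Type less than $I$. Thus $L_0\ge Y-2Y'$, where $Y'$ counts the arrivals of Type less than $I$ in those steps.

Both $Y$ and $Y'$ are sums of independent indicators, with $\E Y=D$ and $2\E Y'\le(1-2\eta)D$. Lemma \ref{l:ch} with $\alpha=\eta/4$ and $t=\eta D/4$ gives (b). The bounds on $\E L_0$ follow from (a), (b) and $L_0\ge1$. \qed

\subsection{Estimates near the threshold}
From now on we assume (H1)--(H3). Write $n=n_{I+1}$ and $\Lambda=Nn$, so that $b=\Lambda/\log r$. Constants $c,C>0$ do not depend on the position in the sequence, and inequalities are asserted for all sufficiently late terms. The definitions give
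\begin{equation}\label{e:scales}
N\le D\le\frac\Lambda r,\qquad r\le n\le\Lambda,\qquad cD\le\kappa\le2D,\qquad
\frac Db+|\delta|\le C\,\frac{\log r}r .
\end{equation}
Since $1/r=D/\Lambda+\max(\delta,0)$, we also have
\begin{equation}\label{e:cases}
1/r\le C\kappa/b\quad\text{if }\theta<\infty,\qquad\qquad
\delta r\to1,\ \ \delta b\to\infty\quad\text{if }\theta=\infty .
\end{equation}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $\exp(-\Lambda^c)$ for some $c>0$. Our estimates are uniform in the step or slot concerned, so we may intersect polynomially many such events, in terms of $\Lambda$. The exceptional probabilities are smaller than any power of $1/r$ or $1/b$.

Put $Z_j=X_j/b$. By \eqref{e:PQ} and \eqref{e:X}, $|X_j-\ell_j|\le|A_{m(j)}-\E A_{m(j)}|+CD$. The variable $A_m$ is a sum of at most $C\Lambda$ independent indicators. Hoeffding's inequality therefore gives
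\begin{equation}\label{e:close}
|Z_j-\ell_j/b|\le(\Lambda^{2/3}+CD)/b=o(1)\qquad\text{w.o.p.}
\end{equation}
Theorem \ref{t:median}(a), applied with all Types counted as fast, gives
\begin{equation}\label{e:crude}
\P(L_0>x)\le Ce^{-cx}\qquad\text{for }x\ge C\Lambda .
\end{equation}
The next three lemmas describe the barrier.

\begin{lem}\label{l:wall}
For every $\eta>0$, w.o.p.\ $L_0\le(1+\eta)b$.
\end{lem}

\begin{lem}\label{l:drop}
For every $\eta>0$, w.o.p.\ $L_m\le L_0+\eta b$ for all $-n_M-1\le m\le0$.
\end{lem}

\begin{lem}\label{l:hits}
Uniformly in $j$, we have $\E H_j\to0$, and $\E[H_j1\{Z_j\le x\}]=o(1/r)$ for every fixed $x<1$.
\end{lem}

The variables $X_0$ and $X_N$ are integrable and have the same law. So \eqref{e:X} and Lemma \ref{l:hits} give
\begin{equation}\label{e:small}
\Eb R\to0,\qquad \Eb V=\Eb R-\delta\to0 .
\end{equation}

The last lemma averages the number of marked tips. Put
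\[
U_j=(2P_j+1)/\kappa,\qquad \tau=b^2/\kappa .
\]
The variables $U_j$ are uniformly bounded, by \eqref{e:PQ} and \eqref{e:scales}.

\begin{lem}\label{l:avg}
For every bounded Lipschitz function $\phi$ and every $T>0$,
\[
\E\max_{u\le T\tau}\Big|\frac1\tau\sum_{j=0}^{u-1}\phi(Z_j)(U_j-1)\Big|\to0 .
\]
In particular, $\Eb[\phi(Z)(U-1)]\to0$.
\end{lem}

Let $\tilde v_j=bv_j/\kappa$. From \eqref{e:v}, \eqref{e:close} and $p\to1/2$ we obtain, for each $\eta>0$, w.o.p.
\begin{equation}\label{e:vt}
\tilde v_j\ge\frac{U_j}{5(|Z_j|+\eta)},\qquad
\Big|\tilde v_j-\frac{U_j}{2Z_j}\Big|\,1\{Z_j\ge\eta\}=o(1).
\end{equation}
The first bound uses $2P_j+1-P_j/\ell_j\ge(2P_j+1)/2$. The second uses $P_j/(\kappa\ell_j)\le C/\ell_j$. Since $0\le\tilde v_j\le2b$, the exceptional events contribute $o(1)$ to expectations.

\subsection{Proof of Theorem \ref{t:law}}
By Lemma \ref{l:wall}, every subsequence has a further subsequence along which $L_0/b$ converges to a law $\pi$ on $[0,1]$. All moments converge as well, by that lemma, \eqref{e:crude} and the Cauchy--Schwarz inequality. By \eqref{e:close}, $\Eb\,\phi(Z)\to\int\phi\,d\pi$ for bounded Lipschitz $\phi$. It remains to identify $\pi$.

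Let $g$ be smooth with compact support, and let $f'=g$. Stationarity gives $\E f(Z_N)=\E f(Z_0)$. Expand each $f(Z_{j+1})-f(Z_j)$ to second order. The increments of $X$ are bounded, and $|(X_{j+1}-X_j)^2-1|\le C(V_j+R_j)$. Using \eqref{e:small}, we get
\begin{equation}\label{e:bar}
\Eb\big[g(Z)(\delta+v-R)\big]+\frac1{2b}\,\Eb\, g'(Z)=o(1/b).
\end{equation}

Suppose first that $\theta=\infty$, and take $g\ge0$ with support in $(-1,1)$. Since $v_j\ge0$, equation \eqref{e:bar} and Lemma \ref{l:hits} give $\delta\,\Eb g(Z)\le o(1/r)+O(1/b)$. The right side is $o(\delta)$ by \eqref{e:cases}. Hence $\int g\,d\pi=0$, and $\pi$ is the point mass at $1$.

Now let $\theta<\infty$. Multiplying \eqref{e:bar} by $b/\kappa$ gives, with $1/\infty=0$,
\begin{equation}\label{e:bar2}
\Eb[g(Z)\tilde v]-\frac b\kappa\,\Eb[g(Z)R]\ \longrightarrow\
-\int\Big(\theta g+\frac{g'}{2\kappa_*}\Big)d\pi .
\end{equation}
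If the support of $g$ lies in $(-\infty,1)$, the term with $R$ tends to zero by Lemma \ref{l:hits} and \eqref{e:cases}.

\emph{There is no atom at zero.} Fix such a $g\ge0$ with $g(0)=1$. Then $\Eb[g(Z)\tilde v]$ has a finite limit. By \eqref{e:vt} and Lemma \ref{l:avg}, this limit is at least $\pi(\{0\})/(5\eta)$ for every $\eta>0$. Thus $\pi(\{0\})=0$.

\emph{The law on $(0,1]$.} If $g$ has compact support in $(0,\infty)$, then \eqref{e:vt} and Lemma \ref{l:avg} give $\Eb[g(Z)\tilde v]\to\int g(x)(2x)^{-1}\pi(dx)$. Since $R_j\ge0$, equation \eqref{e:bar2} yields
\begin{equation}\label{e:limit}
\int\Big[\Big(\theta+\frac1{2x}\Big)g(x)+\frac{g'(x)}{2\kappa_*}\Big]\pi(dx)\quad
\begin{cases}=0&\text{if }\operatorname{supp}g\subset(0,1),\\ \ge0&\text{if }g\ge0.\end{cases}
\end{equation}

If $\kappa_*<\infty$, put $\rho(x)=(xe^{2\theta x})^{\kappa_*}$. The integrand equals $(\rho g)'/(2\kappa_*\rho)$. So the distributional derivative of the measure $\pi/\rho$ is nonpositive on $(0,\infty)$ and zero on $(0,1)$. This measure therefore has a nonincreasing density on $(0,\infty)$, which is constant on $(0,1)$. In particular there is no atom at $1$. This proves (a).

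If $\kappa_*=\infty$, then \eqref{e:limit} says that the measure $(\theta+1/(2x))\pi(dx)$ vanishes on $(0,1)$ and gives nonnegative mass to $\{1\}$. For $\theta\ge-1/2$ the factor $\theta+1/(2x)$ is positive on $(0,1)$, so $\pi(\{1\})=1$. For $\theta<-1/2$ it is negative at $1$, so $\pi$ is concentrated at its only zero, $1/(2|\theta|)$. This completes (b). \qed

\subsection{Proof of Theorem \ref{t:diff}}
The process in the theorem is $\ell_{\lfloor\tau t\rfloor}/b$. By \eqref{e:close} and $\tau\le\Lambda^2$, it suffices to treat $z(t)=Z_{\lfloor\tau t\rfloor}$ on a fixed interval $[0,T]$. Write
\[
z=w-k,\qquad w=z(0)+s+y,
\]
where $s(t)$, $y(t)$ and $k(t)$ are the sums of $\xi_j/b$, $V_j/b$ and $R_j/b$ over $0\le j<\lfloor\tau t\rfloor$. The process $s$ is independent of $z(0)$. By Donsker's theorem it converges to $\theta t+\kappa_*^{-1/2}B(t)$.

\emph{The wasted selections.} Fix a smooth $g$ with $0\le g\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $0<\eta<1/2$ put $g_\eta(x)=g(x/\eta)$. Let $\phi_\eta(x)=(1-g_\eta(x))/(2x)$ for $x>0$, and $\phi_\eta(x)=0$ otherwise. By \eqref{e:bar2}, Theorem \ref{t:law}(a) and $\kappa_*\ge1$,
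\[
\lim\Eb[g_\eta(Z)\tilde v]\le C\eta^{-1}\pi([0,2\eta])\le C\eta ,
\]
with $C$ independent of $\eta$.

The martingale $b^{-1}\sum(V_j-v_j)$ has variance at most $CT\,\Eb V\to0$ on our interval. By Doob's inequality we may replace $y$ by $\tau^{-1}\sum\tilde v_j$. Split each $\tilde v_j$ using $g_\eta(Z_j)$ and $1-g_\eta(Z_j)$. By \eqref{e:close} and \eqref{e:vt}, the second part is $\phi_\eta(Z_j)U_j+o(1)$ w.o.p. Lemma \ref{l:avg} now gives
\begin{equation}\label{e:y}
\limsup\ \E\sup_{t\le T}\Big|y(t)-\int_0^t\phi_\eta(z(u))\,du\Big|\le CT\eta .
\end{equation}
Each $\phi_\eta$ is bounded. Hence $y$, and with it $w$, is tight with continuous limit points.

\emph{The hits.} Fix $\eta>0$. By Lemma \ref{l:wall}, w.o.p.\ $z\le1+\eta$ on $[0,T]$. Then $w(u)-1\le k(t)+\eta$ for all $u\le t\le T$.

In the other direction, Lemma \ref{l:hits} and \eqref{e:cases} show that the slots with $Z_j\le1-\eta$ contribute $o(\tau/(br))=o(1)$ to $\E k(T)$. Given $t$, consider the last slot $j\in[0,\tau t]$ with $Z_j>1-\eta$. Then
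\[
k(t)\le k(j/\tau)+o(1)\le w(j/\tau)-1+\eta+o(1),
\]
and $k(t)=o(1)$ if there is no such slot. These errors tend to zero in probability, uniformly in $t\le T$. Since $\eta$ is arbitrary,
\begin{equation}\label{e:k}
\sup_{t\le T}\Big|k(t)-\sup_{u\le t}\,(w(u)-1)^+\Big|\to0\qquad\text{in probability.}
\end{equation}

\emph{Identification of the limit.} It follows that $(z,s,y,k)$ is tight, with continuous limit points $(Z,S,Y,K)$. Each $Z(t)$ has law $\pi$, so $Z$ takes values in $[0,1]$. As $\int x^{-1}\pi(dx)<\infty$, the integral $\int_0^T du/Z(u)$ is almost surely finite. Passing to the limit in \eqref{e:y} and then letting $\eta\to0$ gives $Y(t)=\int_0^tdu/(2Z(u))$. By \eqref{e:k}, $K$ is the running maximum of $(Z(0)+S+Y-1)^+$, and so it increases only when $Z=1$. Thus \eqref{e:sde} holds.

Finally, let $(Z,K)$ and $(Z',K')$ solve \eqref{e:sde} with the same initial value and the same path $B$. Their difference has finite variation, and
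\[
d(Z-Z')^2=(Z-Z')\Big(\frac1Z-\frac1{Z'}\Big)dt-2(Z-Z')(dK-dK')\le0 .
\]
So $Z$ is determined by $(Z(0),B)$, and all limit points have the same law. \qed

\section{Proof of lemmas}\label{s:lemmas}

\begin{proof}[\textbf{Proof of Proposition \ref{p:stat}}]
This is a drift argument of the usual kind; compare \cite{DG,FKD,MARR}. Let $\Psi_m$ be the number of free tips plus $A_m$. Then $\Psi_{m+1}-\Psi_m$ equals $N$ minus the number of distinct free tips selected at step $m$. There are at most $Nn_M$ unfinished vertices and $2Nn_M$ pending tips. So the conditional mean of this bounded increment tends to $-N$, uniformly, as $\Psi_m\to\infty$. Choose $\Psi_*$ so that it is at most $-N/2$ when $\Psi_m>\Psi_*$.

From a state with $\Psi_m\le\Psi_*$, prescribe the following choices. All arrivals have Type $1$, and each batch selects as many distinct free tips as possible. After $n_M$ steps exactly $N$ vertices finish per step, and the number $F$ of free tips then changes to $\max(F-2N,0)+N$ at each step. After boundedly many steps, the only free tips are the $N$ newest ones. From then on, let each vertex $j$ select $j-N(n_1+1)$ twice.

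After boundedly many further steps we reach one particular state, with $N(n_1+1)$ tips, and the same rule reproduces this state in one step. The probability of all these choices is bounded below on $\{\Psi_m\le\Psi_*\}$. By Foster's criterion \cite[Chapter 11]{MT}, the particular state has finite mean hitting time from every state, including itself. It is aperiodic, and the proposition follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:ch}}]
By scaling take $\zeta=1$. By convexity, the conditional mean of $e^{\sigma Y_j}$ is at most $\exp((e^\sigma-1)y_j)$. Hence $\exp(\sigma\sum Y_j-(e^\sigma-1)\sum y_j)$ has mean at most $1$. Take $\sigma=\pm\alpha/2$, use $e^\sigma-1\le\sigma+\sigma^2$, and apply Markov's inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:wall}}]
Let $x=1+\eta/2$, choose $1/x<\beta'<\beta<1$, and put $a_*=br^{-\beta}$. By \eqref{e:scales},
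\begin{equation}\label{e:astar}
a_*=o(b),\qquad \frac{a_*}{\log r}\ge\Lambda^c,\qquad \Lambda\Big(\frac Db+|\delta|\Big)=o(a_*).
\end{equation}
A \emph{period} consists of $2n$ consecutive steps, and so of $2\Lambda$ slots. It is \emph{high} if there are at least $xb$ tips at each of its steps.

\emph{Step 1: w.o.p., if a given period is high, then $\sum R_j\ge a_*$ over its slots.}
Let the period start at step $0$. Put $\gamma=p_{I+1}/12$ and $q=\lfloor\gamma b/N\rfloor$. Then $q<n$ and $Nq\sim\gamma b$. We build a set $\mathcal A$ during slots $0\le j<Nq$. The first parent of $j$ is added to $\mathcal A$ if $j$ has Type $I+1$ and this parent is unmarked and not yet in $\mathcal A$.

Always $|\mathcal A|\le\gamma b$. When $\ell_j\ge xb$, the conditional probability of an addition is at least $p_{I+1}(1-\gamma-2D/b)\ge9\gamma$. The conditional mean number of members of $\mathcal A$ marked in the slot is at most $2\gamma$. Let $a_j$ count the members of $\mathcal A$ that are unmarked before slot $j$, whether or not they are still tips. By Lemma \ref{l:ch}, w.o.p.\ a high period has
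\[
a_{Nq}\ge(8\gamma-3\gamma)Nq\ge\gamma^2b .
\]

For $Nq\le j<Nq+\Lambda$, the difference $a_j-a_{j+1}$ lies in $\{0,1,2\}$ and has conditional mean at most $2pa_j/\ell_j$. Let $Y_j=\log(a_j/a_{j+1})$ if $a_j\ge a_*$ and $\ell_j\ge xb$, and let $Y_j=0$ otherwise. In the first case $Y_j\le(a_j-a_{j+1})/(a_j-2)$. Therefore
\[
0\le Y_j\le\frac3{a_*},\qquad \E[Y_j\mid\cF_j]\le\frac{1+o(1)}{xb}.
\]
Recall that $\Lambda/b=\log r$. Lemma \ref{l:ch}, with $t=1$ and a small fixed $\alpha$, shows that $\sum Y_j\le\beta'\log r$ w.o.p. If $a_j$ fell from at least $\gamma^2b$ to below $a_*$ in a high period, we would have
\[
\sum Y_j\ge\log(\gamma^2b/a_*)=\beta\log r+2\log\gamma>\beta'\log r .
\]
So w.o.p.\ a high period has $a_{N(q+n)}\ge a_*$.

Every member of $\mathcal A$ is a parent of a vertex that finishes by step $q+n-1$. Hence at least $a_*$ vertices leave unmarked during steps $0,\dots,q+n-1$. The corresponding hits are recorded in steps $1,\dots,q+n$, which lie in the period.

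\emph{Step 2: the upward terms.}
By \eqref{e:PQ}, \eqref{e:astar} and Lemma \ref{l:ch}, w.o.p.\ the sum of $V_j1\{\ell_j\ge xb\}$ over a given period is at most $a_*/4$. Also $|\delta|\le a_*/(8\Lambda)$. Hoeffding's inequality therefore gives, for every $u\ge1$,
\[
\P\Big(\sum_{j=-u}^{-1}\xi_j>\frac{\eta b}4+\frac{ua_*}{4\Lambda}\Big)
\le\exp\Big(-\frac1{2u}\Big(\frac{\eta b}4+\frac{ua_*}{8\Lambda}\Big)^2\Big)
\le\exp\Big(-\frac{\eta a_*}{16\log r}\Big).
\]

\emph{Step 3: the last visit below $xb$.}
Divide the $2n\Lambda^2$ steps before step $0$ into periods. W.o.p.\ the estimates of Steps 1 and 2 hold for all these periods and all $u\le2\Lambda^3$. W.o.p.\ we also have \eqref{e:close} and $L_m\le C\Lambda$ throughout these steps and at step $0$. We work on the intersection of these events.

Let $s$ be the largest integer in $[0,2n\Lambda^2]$ such that $L_m\ge xb$ for $-s\le m\le-1$. Put $\nu=s/(2n)$. These steps contain at least $\nu-1$ high periods and meet at most $\nu+1$ periods. By \eqref{e:X},
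\[
X_0-X_{-Ns}\le\frac{\eta b}4+\frac{\nu a_*}2+\frac{(\nu+1)a_*}4-(\nu-1)a_*
\le\frac{\eta b}4+2a_*-\frac{\nu a_*}4 .
\]
The left side is at least $-C\Lambda$, so $\nu=\Lambda^2$ is impossible. Hence $L_{-s-1}<xb$, and $L_{-s}\le xb+MN$. Using \eqref{e:close} at both ends gives $L_0\le xb+\eta b/4+o(b)\le(1+\eta)b$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:drop}}]
The steps concerned contain at most $C\Lambda$ slots. W.o.p.\ every sum of consecutive $\xi_j$ in this range is at least $-C\Lambda|\delta|-\Lambda^{2/3}=-o(b)$. Since $V_j\ge0$, by \eqref{e:X} and \eqref{e:close} it is enough to show that w.o.p.\ $\sum R_j\le\eta b/2$ over this range.

Put $n'=\lfloor n/2\rfloor$. By (H1), boundedly many intervals of $n'$ steps cover the steps $-n_M-2,\dots,0$. So it suffices to prove the following for each fixed $\eta'>0$: w.o.p.\ fewer than $\eta'b$ vertices leave unmarked during steps $0,\dots,n'-1$.

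Such a vertex was selected at least $n$ steps before it left. It therefore belongs to $\cL_{-n'}\cap\cL_0$. For $-Nn'\le j\le0$, let $d_j$ count the elements of $\cL_{-n'}\cap\cL_{m(j)}$ that are unmarked before slot $j$. This sequence is nonincreasing, and we must show that $d_0<\eta'b$.

By Lemma \ref{l:wall}, w.o.p.\ $\ell_j\le2b$ in all these slots. If also $d_0\ge\eta'b$, then in each slot the conditional probability that $d_j$ decreases is at least $p\eta'/2$. These probabilities sum to at least $c\Lambda$. By Lemma \ref{l:ch}, w.o.p.\ this forces at least $c\Lambda/2$ decreases. That is impossible, because the sequence starts at a value at most $2b=o(\Lambda)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:hits}}]
Fix $y>0$. Consider a slow selection made at step $m$, and condition on the history up to and including its slot. If it is a hit, its target is a tip at all steps $m,\dots,m+n$. No fast vertex can then select the target during steps $m+1,\dots,m+n-n_I-1$. These steps contain $\Lambda-D$ slots.

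In any of these slots in which the target is a tip and there are at most $yb$ tips, a fast vertex selects it with conditional probability at least
\[
p\Big(1-\Big(1-\frac1{yb}\Big)^2\Big)=\frac{1+o(1)}{yb}.
\]
Condition successively on the slots. The probability that the selection is a hit and that there are at most $yb$ tips in all these steps is at most
\begin{equation}\label{e:surv}
\exp\Big(-(1+o(1))\frac{\Lambda-D}{yb}\Big)=r^{-1/y+o(1)} .
\end{equation}

At most $2M$ specified selections can contribute to $H_j$. For each, the steps just used lie between $m(j)-n_M-1$ and $m(j)$. Taking $y=2$ and using Lemma \ref{l:wall} gives $\E H_j\to0$.

For the second claim take $\max(x,0)<y<1$. By \eqref{e:close} and Lemma \ref{l:drop}, w.o.p.\ the inequality $Z_j\le x$ implies that there are at most $yb$ tips in all these steps. Thus \eqref{e:surv} gives
\[
\E[H_j1\{Z_j\le x\}]\le2M\big(r^{-1/y+o(1)}+e^{-\Lambda^c}\big)=o(1/r).\qedhere
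\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:avg}}]
We first compare $P_j$ with $Q_j$. Let $m=m(j)$. The $Q_j$ selections by unfinished fast vertices were made in steps $m-n_I,\dots,m$. Those that were not wasted marked distinct targets. Such a target is counted by $P_j$ unless it left during steps $m-n_I,\dots,m-1$. In that case it was removed by a hit or by another fast selection. Any other fast selection of it came after the one that marked it, and was wasted. Hence
\[
0\le Q_j-P_j\le\sum_{j':\ m-n_I\le m(j')\le m}(2V_{j'}+H_{j'}).
\]
The sum runs over $D$ slots. By Lemma \ref{l:hits} and \eqref{e:small}, its mean is $o(D)=o(\kappa)$. We may therefore replace $U_j$ by $U_j'=(2Q_j+1)/\kappa$.

The variable $Q_j$ depends only on the Types of the $D-1$ preceding vertices. Counting the earlier batches and the current batch separately,
\[
\Eb Q=2N\sum_{i\le I}p_in_i+p(N-1)=p(\kappa-1).
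\]
Since $p\to1/2$, we get $\Eb U'\to1$.

Divide the slots $j\ge0$ into consecutive groups of $J=D\lfloor\sqrt r\rfloor$ slots. The $U_j'$ are uniformly bounded, and independent at distances $D$ or more. So the average of $U_j'-1$ over a group has mean $o(1)$ and variance $O(D/J)=o(1)$. Within a group, $\phi(Z_j)$ varies by at most $CJ/b$, which tends to zero by \eqref{e:scales}. The sum of $\phi(Z_j)(U_j'-1)$ over a complete group thus has expected absolute value $o(J)$. An incomplete group contributes at most $CJ=o(\tau)$. Summing over the groups proves the first claim.

For the second claim take $u=N\lfloor\tau/N\rfloor$, which is asymptotic to $\tau$, and use stationarity.
\end{proof}

\end{document}
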